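# Pairwise Key Agreement over a Generalized Multiple Access Channel: A Larger Inner Bound and the Capacity of Linear Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three users are connected by a discrete memoryless multiple access channel with generalized feedback and have no public channel. Each pair wants a key that is strongly secret from the third user. We give an inner bound on the key capacity region that contains every rate triple allowed by the coding conditions of Salimi, Bloch, Gabry, Skoglund and Papadimitratos (2016), and that is strictly larger on some channels. We also show that the closed-form region stated in their main theorem is not achievable in general. For their degraded binary example, with nondegenerate noise, we determine exactly which triples are achievable when the key of Users 2 and 3 meets its upper bound. Users 1 and 2 can then share a key of rate $1-h(p_2)-h(p_3)$, whenever this is nonnegative, whereas the earlier region gives them zero. Finally, a tighter outer bound and a second, uncoded scheme give the entire capacity region of every finite-field linear channel with uniform noise and i.i.d. fading that all users learn after each channel use.

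## I. Introduction

A noisy channel gives its users correlated observations from which they can distill secret keys. In a network, the parties to be excluded are often the other users. Two terminals talking to a base station may each want a private key with the station, and also a key with each other that the station cannot learn. Without a public channel, the same transmissions must create the correlation and carry the messages that reconcile it.

Key agreement with public discussion goes back to [2], [3] and was extended to several terminals and several keys in [4]–[6]. Without public discussion, a single key has been studied for sources with a wiretap channel [7], for a pair of broadcast channels [8], and for the wiretap channel with generalized feedback [9]. Two keys over a multiple access channel with correlated sources were treated in [10]. Recent work gives adaptive codes for the two-way wiretap channel [11] and outer bounds for interactive networks [12], in both cases against one passive eavesdropper.

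The three-key problem considered here is that of Salimi *et al.* [1]. Their main result [1, Theorem 3] is an inner bound that combines wiretap coding with keys distilled from the channel outputs. They also give an outer bound. They find the capacity region only for non-adaptive codes under Markov conditions. We know of no later improvement for this model.

We first develop a *layered scheme* (Theorem 1). Its region contains all triples that satisfy the rate conditions in the proof of [1, Theorem 3] (Proposition 1). We compare with those conditions because the region stated in [1] can exceed capacity (Example 1). The new region can also exceed the stated one by an arbitrarily large amount (Example 2). We then tighten the outer bound (Theorem 2) and determine one face of the capacity region of the binary channel of [1, Example 3] (Theorem 3). Last, a *share-forwarding scheme* meets the outer bound on all linear fading channels with uniform noise whose states become known to every user (Theorem 4). The capacity region of a general channel remains open.

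Several ingredients are borrowed. Describing one block inside a later block is as in [1], [9]. The analysis follows the random binning method of [13], and decoding sums with linear codes is due to [14], [15]. Our bounds on $R_{12}$ are dependence-balance bounds [16], [12].

Section II defines the model. Section III presents the layered scheme, the outer bound and three examples. Section IV treats linear fading channels. The longer proofs are in the appendices.

## II. Pairwise Secret Key Agreement Model

The channel is a generalized discrete memoryless multiple access channel (GDMMAC) $P_{Y_1Y_2Y_3|X_1X_2}$ with finite alphabets. User $j\in\{1,2\}$ sends $X_j$, and User $k\in\{1,2,3\}$ receives $Y_k$. We write
$$A_1=(X_1,Y_1),\qquad A_2=(X_2,Y_2),\qquad A_3=Y_3 .$$
A code of length $n$ has the following parts.

- Users 1 and 2 hold independent private random variables $V_1$ and $V_2$.
- The input $X_{j,i}$ is a function of $\Gamma_j^{i-1}=(V_j,Y_j^{i-1})$. We put $\Gamma_j=\Gamma_j^n$.
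- User 1 computes $K_{12},K_{13}$ from $\Gamma_1$. User 2 computes $\hat K_{12},K_{23}$ from $\Gamma_2$. User 3 computes $\hat K_{13},\hat K_{23}$ from $Y_3^n$.

**Definition 1** ([1]). A triple $(R_{12},R_{13},R_{23})$ is *achievable* if, for every $\epsilon>0$ and all large $n$, there is a code such that, for each pair $j<l$ with remaining user $k$, the key $K_{jl}$ is uniform and
$$H(K_{jl})\ge n(R_{jl}-\epsilon),\qquad \Pr\{K_{jl}\ne\hat K_{jl}\}<\epsilon,\qquad I(K_{jl};A_k^n)<\epsilon .$$
The achievable triples form the *capacity region*.

Logarithms are binary unless stated otherwise. We write $h$ for the binary entropy, $a*b=a(1-b)+b(1-a)$, and $[x]^+=\max(x,0)$. The symbols $S_{jl},T_{jl},\mathbf r_{jl,p},\mathbf r_{jl,s},\mathbf I_{3,p},\mathbf I_{3,s}$ have their meaning in [1, Theorem 3]. They appear only in comparisons with that theorem.

## III. The Layered Scheme

### A. Principle of the Layered Scheme

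The users imitate, block by block, a single-letter experiment in which certain variables are delivered for free. The cost of these deliveries is then subtracted from the key rates.

A *layered experiment* has a finite field $\mathbb F$, a finite-valued time-sharing variable $Q$ known to all users, and a finite ordered set $\mathcal M$ of layers. The layers are split into consecutive rounds $0,1,\dots,L$. Layer $m$ has a nonempty set of senders $\mathcal J_m\subseteq\{1,2\}$ and a set of recipients $\mathcal D_m\subseteq\{1,2,3\}$. A layer with two senders must have User 3 among its recipients. The experiment runs as follows.

- In each round, User $j$ goes in order through the layers with $j\in\mathcal J_m$. It draws $W_{jm}\in\mathbb F$ privately from an arbitrary kernel, given everything it currently knows. We denote that knowledge by $O_{jm}$.
- In round 0 only, Users 1 and 2 next draw $X_1$ and $X_2$ in the same way, and the channel is used once.
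- At the end of the round, each of its layers delivers the sum $\bar W_m=\sum_{j\in\mathcal J_m}W_{jm}$ to its recipients.

Let $\mathcal M_{k,s}$ be the set of layers of round $s$ addressed to User $k$. Let $O_{k,s}$ be that user's knowledge just before these deliveries, and let $O_k$ be its final knowledge. For a set $\mathcal E$ of layers, $W_{\mathcal E}$ collects the variables of all their senders and $\bar W_{\mathcal E}$ collects their sums.

### B. Main Results

Assign a rate $r_m\ge0$ to each layer and a rate $f_{\ell m}\ge0$ to each ordered pair of layers. We require $f_{\ell m}=0$ unless $\ell$ is in round 0, $m$ is in a later round, $\mathcal J_\ell=\mathcal J_m$, and $\mathcal D_m\subseteq\mathcal D_\ell$. Define
$$r_m^{\rm out}=r_m+\sum_{m'}f_{mm'},\qquad r_m^{\rm in}=r_m+\sum_{\ell}f_{\ell m},\qquad
\lambda(\mathcal H)=\sum_{m\in\mathcal H}r_m+\sum_{(\ell,m):\ \ell\in\mathcal H\text{ or }m\in\mathcal H}f_{\ell m}.$$
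We write $a\prec b$ if $a<b$ or $a=0$.

**Theorem 1.** *Fix a layered experiment and rates such that*
$$r_m^{\rm out}\prec H(W_{jm}\mid O_{jm})\qquad\text{for all }m\in\mathcal M,\ j\in\mathcal J_m, \tag{1}$$
$$H(\bar W_{\mathcal E}\mid \bar W_{\mathcal M_{k,s}\setminus\mathcal E},O_{k,s})\prec\sum_{m\in\mathcal E}r_m^{\rm in}\qquad\text{for all }k,s\text{ and }\mathcal E\subseteq\mathcal M_{k,s}. \tag{2}$$
*For each pair $j<l$ with remaining user $k$, choose a set $\mathcal H_k\subseteq\mathcal M$ and a variable $U_{jl}$ that is both a function of $O_j$ and a function of $O_l$. Then every triple with*
$$0\le R_{jl}\le\big[H(U_{jl}\mid O_k,W_{\mathcal M\setminus\mathcal H_k})-\lambda(\mathcal H_k)\big]^+ \tag{3}$$
*for all three pairs is achievable. So is the closed convex hull of all such triples.*

The proof is in Appendix A. The rate $r_m$ belongs to a linear hash of layer $m$ whose value is fixed in advance. The rate $f_{\ell m}$ belongs to a hash of layer $m$ that is carried by layer $\ell$ of a later block. In (3), the eavesdropper is given every layer outside $\mathcal H_k$, and only the hashes that touch $\mathcal H_k$ are charged.

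Unlike the scheme of [1], this one lets the two transmitters help each other over several rounds and lets receivers decode sums. It also extracts each key from anything the pair knows in common.

**Proposition 1.** *The region of Theorem 1 contains every triple that satisfies the rate conditions of [1, Appendix A] before the auxiliary rates are eliminated.*

*Proof.* For each link $jl\in\{12,21,13,23\}$, take a round-0 layer $S_{jl}$ and a round-1 layer $T_{jl}$, both from User $j$ to User $l$. Omit constant variables. In the notation of [1], give $S_{jl}$ the rate $a_{jl}=H(S_{jl})-r_{jl,p}-r'_{jl,p}$, give $T_{jl}$ the rate $r''_{jl,s}$, and join the two layers by $f=r'_{jl,s}$. Put $b_{jl}=r'_{jl,s}+r''_{jl,s}$.

The conditions $r'_{jl,s}<r_{jl,p}+r'_{jl,p}$ and $r''_{jl,s}<H(T_{jl}|A_j,S_{jl})$ of [1] are (1). Its primary and secondary decoding conditions imply (2) for rounds 0 and 1. Adding the secrecy conditions of [1, Lemmas 2 and 3] gives
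$$R_{13}\le H(S_{13},T_{13}\mid A_2,S_{12},T_{12})-a_{13}-b_{13},$$
the symmetric bound on $R_{23}$, and
$$R_{12}\le H(S_{12},S_{21},T_{12},T_{21}\mid Y_3,S_{13},S_{23},T_{13},T_{23})-a_{12}-a_{21}-b_{12}-b_{21}.$$
These are (3) with $\mathcal H_k$ equal to the layers exchanged by the pair and $U_{jl}$ equal to their variables. Here we use that a user's own auxiliary variables are independent of everything else given $A_k$. A primary key that [1, Theorem 3] discards through $[\cdot]^+$ corresponds to removing its $S$-layer from $\mathcal H_k$. ∎

**Remark 1.** With User 2 silent and only $K_{13}$ wanted, the model is that of [9]. In the notation of [9, Theorem 2], assume that its constraint is strict and that $I(Q;Y)$ and $I(U;Y|Q)$ are positive. Take layers $Q,U$ in round 0 and $T,V$ in round 1, and let layer $Q$ carry as much of the hash of $T$ as it can. Then (3), with $\mathcal H_2=\{V\}$ or $\{U,V\}$, gives the rate of that theorem, with its penalty $\max\{I(Q;Y),I(V;X\hat Y|UY)\}$ replaced by the no larger $\max\{I(Q;Y),I(T;X\hat Y|UY)\}$.

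For the outer bound, call $C$ a *common output* if it is a function of each of $A_1,A_2,A_3$ on every transition of positive probability. A constant qualifies. Define
$$\Psi(E,U)=I(A_1;A_2|E,U)-I(X_1;X_2|U).$$

**Theorem 2.** *Let $C$ be a common output. The capacity region lies in the closure of the set of nonnegative triples that satisfy*
$$\begin{aligned}
R_{12}&\le\min\{\Psi(Y_3,U),\ \Psi(C,U')\},\\
R_{13}&\le\min\{I(A_1;Y_3|A_2),\ I(A_1;Y_3|C)+I(X_2;Y_1,Y_3|X_1)\},\\
R_{23}&\le\min\{I(A_2;Y_3|A_1),\ I(A_2;Y_3|C)+I(X_1;Y_2,Y_3|X_2)\},\\
R_{13}+R_{23}&\le I(A_1,A_2;Y_3|C)
\end{aligned}$$
*for some finite-valued variables with $(U,U')-(X_1,X_2)-(Y_1,Y_2,Y_3)$.*

*Proof.* See Appendix B. ∎

The first term of each minimum already implies [1, Theorem 4]. The second terms for $R_{13}$ and $R_{23}$ express that the excluded user can help only through its own channel input.

### C. Examples

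**Example 1** (the region stated in [1, Theorem 3] is not achievable). Let User 2 have no input, let $X_1$ be binary, and let
$$Y_1=N_1,\qquad Y_2=N_2,\qquad Y_3=(X_1,\,N_1+N_2),$$
where $N_1,N_2$ are independent fair bits. Take $S_{13}=X_1$ uniform, $T_{13}=N_1$, $T_{23}=N_2$, and all other auxiliary variables constant.

The five constraints of that theorem read $0\le0$, $0\le1$, $0\le0$, $0\le0$ and $1\le1$. Its rates are $\mathbf r_{13,p}=\mathbf r_{13,s}=\mathbf r_{23,s}=\mathbf I_{3,s}=1$ and $\mathbf r_{23,p}=\mathbf I_{3,p}=0$. Hence its region contains $(0,2,0)$. However, $N_1^n+N_2^n$ is independent of $\Gamma_1$, so $I(\Gamma_1;Y_3^n)\le H(X_1^n)\le n$. Therefore $R_{13}\le1$.

The error arises in the elimination step of [1]. The point $(0,2,0)$ needs User 2 to send the reconciliation data, while the constraints are met only if User 1 sends it.

**Example 2** (an unbounded gain). Over $\mathbb F_q$, with logarithms to base $q$ and independent uniform $N_1,N_2$, let
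$$Y_1=(X_2,N_1),\qquad Y_2=(X_1,N_2),\qquad Y_3=N_1+N_2 .$$

The region stated in [1, Theorem 3] has $R_{13}=R_{23}=0$ for every choice of auxiliary variables. Indeed, $Y_3$ is independent of $S=(S_{13},S_{23})$, so $\mathbf r_{13,p}=0$ and the last constraint forces $I(T_{13};A_1|Y_3,S)=0$. Since $Y_3$ is independent of $(A_1,S,T_{13})$, this gives $I(T_{13};A_1|S)=0$. The chain $T_{13}-(A_1,S)-(Y_3,T_{23})$ then gives $\mathbf r_{13,s}=0$. The case of $R_{23}$ is symmetric.

In Theorem 1, take uniform inputs and $Q\sim\mathrm{Bern}(\theta)$. Use a round-0 layer $X_2$ and a round-1 layer $QN_2$, both from User 2 to User 1, with $r_m=0$ and $\theta<f<1$. The choice $U_{13}=QY_3$, $\mathcal H_2=\emptyset$ gives $R_{13}=\theta$. The choice $U_{12}=(X_1,X_2,QN_2)$, $\mathcal H_3=\mathcal M$ gives $R_{12}=2+\theta-f$. Letting $\theta\to1$ yields $(2,1,0)$, a gain of $\log_2q$ bits in $R_{13}$.

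**Example 3** (the binary channel of [1, Example 3]). Let
$$Y_2=X_1+X_2+Z_2,\qquad Y_3=Y_2+Z_3,\qquad Y_1=Y_3+Z_1 \pmod 2,$$
with independent $Z_k\sim\mathrm{Bern}(p_k)$. Put $h_k=h(p_k)$ and $R^*=h(p_1*p_3)-h_3$. The outer bound of [1] gives $R_{23}\le R^*$.

**Theorem 3.** *Let $0<p_1,p_3<\frac12$ and $0<p_2\le\frac12$.*

*(a) The achievable triples with $R_{23}=R^*$ are exactly those with*
$$R_{13}=0,\qquad 0\le R_{12}\le1-h_2-h_3 .$$
*In particular, $R^*$ is achievable if and only if $h_2+h_3\le1$.*

*(b) Every triple with $R_{23}=R^*$ in the region stated in [1, Theorem 3] has $R_{12}=0$.*

*Proof.* Take uniform inputs, put $\bar X=X_1+X_2$, and use two layers, each with both senders. Layer 0, in round 0, has $W_{j0}=X_j$ and recipients $\{2,3\}$. Layer 1, in round 1, has $W_{11}=0$, $W_{21}=Y_2$ and recipient 3. Set
$$r_0=h(p_2*p_3)+\epsilon,\qquad r_1=0,\qquad f_{01}=H(Y_2|\bar X,Y_3)+\epsilon .$$
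Then $\lambda(\mathcal M)=h_2+h_3+2\epsilon$, and (1)–(2) hold when this is less than 1.

Take $\mathcal H_1=\mathcal H_3=\mathcal M$, $U_{12}=X_1$ and $U_{23}=(\bar X,Y_2)$. We have $H(U_{12}|O_3)=1$ and $H(U_{23}|O_1)=h_2+h(p_1*p_3)$. Thus (3) gives $(1-h_2-h_3,0,R^*)$ as $\epsilon\to0$. If $h_2+h_3=1$, replace $Y_2$ by $QY_2$ in layer 1, $f_{01}$ and $U_{23}$, with $Q\sim\mathrm{Bern}(\theta)$, and let $\theta\to1$.

The converse and part (b) are proved in Appendix C. ∎

For the three parameter sets plotted in [1], the optimal $R_{12}$ at $R_{23}=R^*$ is $0.165$, $0.778$ and $0.572$ bits, respectively, in place of zero.

## IV. The Share-Forwarding Scheme for Linear Fading Channels

### A. Principle of the Share-Forwarding Scheme

A GDMMAC is a *linear fading channel* if $X_j\in\mathbb F_q^{\nu_j}$ and
$$Y_k=\big(\Sigma,\ M_k(\Sigma)\,(X_1,X_2,N)^{\mathsf T}\big),\qquad k=1,2,3 .$$
The matrices $M_k(\cdot)$ over $\mathbb F_q$ are arbitrary. The state $\Sigma$ has any finite distribution, and the noise vector $N$ is uniform. The two are independent of each other and drawn afresh at each use. The transmitters therefore learn the state only after transmitting. In this section and Appendix D, logarithms are to base $q$.

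A *share triple* is $(a,b,a+b)$, held by Users 1, 2 and 3 respectively, with $a,b$ independent and uniform. With a public channel, announcing $a$ turns $b$ into a private key of Users 2 and 3, as in [4].

In our scheme, User 1 instead uses $a$ as an uncoded channel input. Since $a$ is uniform, the channel produces the same correlations as with a fresh input. Neither of the other users needs to decode $a$: it is enough that their observations jointly determine it. If they do not, the triple survives and can be used again.

### B. Main Result

Let $\mathcal X_j$ be the space of linear forms spanned by the coordinates of $X_j$. For a given state, let $\mathcal A_k$ be the space of linear forms in $(X_1,X_2,N)$ spanned by those in $A_k$. Put $\mathcal C=\mathcal A_1\cap\mathcal A_2\cap\mathcal A_3$. With expectations over the state, define
$$\begin{aligned}
d_{jl}&=\mathbb E\dim(\mathcal A_j\cap\mathcal A_l)-\mathbb E\dim\mathcal C,\\
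d_\oplus&=\mathbb E\dim\big(\mathcal A_3\cap(\mathcal A_1+\mathcal A_2)\big)-\mathbb E\dim\mathcal C-d_{13}-d_{23},\\
c_1&=\mathbb E\dim\big(\mathcal X_1\cap(\mathcal A_2+\mathcal A_3)\big),\qquad
c_2=\mathbb E\dim\big(\mathcal X_2\cap(\mathcal A_1+\mathcal A_3)\big).
\end{aligned}$$

**Theorem 4.** *The capacity region of a linear fading channel is the set of nonnegative triples with*
$$\begin{aligned}
R_{12}&\le d_{12},\\
R_{13}&\le d_{13}+\min\{d_\oplus,c_2\},\\
R_{23}&\le d_{23}+\min\{d_\oplus,c_1\},\\
R_{13}+R_{23}&\le d_{13}+d_{23}+d_\oplus .
\end{aligned}$$
*The region is achieved with zero leakage.*

*Proof.* See Appendix D. ∎

On average, each channel use creates $d_{jl}$ key symbols for each pair and $d_\oplus$ share triples. User $j$ can convert up to $c_j$ triples per use into key symbols for the other two users.

### C. Examples

The capacity region in Example 1 is $R_{12}=0$, $R_{13}\le1$, $R_{23}\le1$. In Example 2 it is $R_{12}\le2$, $R_{13}+R_{23}\le1$. The outer bound of [1] is loose in both: it allows $R_{13}=2$ in the first and $R_{12}=3$ in the second.

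**Example 4** (on-off fading with interference). Let the users observe
$$Y_1=E_{21}X_2,\qquad Y_2=E_{12}X_1,\qquad Y_3=E_{13}X_1+E_{23}X_2,$$
together with all four gains. The gains are independent bits with $\Pr\{E_{jl}=0\}=p_{jl}=1-\bar p_{jl}$.

A share triple arises exactly when both links to User 3 are on and both cross links are off. Hence $d_\oplus=\bar p_{13}\bar p_{23}p_{12}p_{21}\le\min(c_1,c_2)$. Counting over the states gives the capacity region
$$\begin{gathered}
R_{12}\le\bar p_{13}\bar p_{23}(1-p_{12}p_{21})+p_{13}\bar p_{12}+p_{23}\bar p_{21},\\
R_{13}\le\bar p_{13}p_{12},\qquad R_{23}\le\bar p_{23}p_{21},\qquad R_{13}+R_{23}\le\bar p_{13}p_{12}+\bar p_{23}p_{21}-d_\oplus .
\end{gathered}$$

## Appendix A. Proof of Theorem 1

Boldface denotes a block of $n$ symbols, and distances are in total variation. A *hash of rate $r$* is a uniformly random matrix over $\mathbb F$ with $\lfloor nr/\log|\mathbb F|\rfloor$ rows. *Negligible* means exponentially small in $n$.

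We use two standard facts. The first is the Slepian–Wolf theorem for independent linear hashes [19]. If, for every subset of a family of i.i.d. sequences, the total hash rate exceeds the entropy of that subset given the other sequences and the side information, then the average decoding error is negligible. A subset of zero conditional entropy needs no rate. The second is privacy amplification [17], in the following form.

**Lemma 1.** *Let $(\mathbf U,\mathbf E)$ be i.i.d., and let $F$ be any jointly distributed variable with at most $2^{n\lambda}$ values. Let $G$ be an independent hash of rate $R$, where $R+\lambda<H(U|E)$. Then $G\mathbf U$ is at negligible distance from being uniform and independent of $(\mathbf E,F,G)$, uniformly over the choice of $F$.*

*Proof.* Outside an event of negligible probability, $p(\mathbf u|\mathbf e)\le2^{-n(H(U|E)-\epsilon)}$. On the remaining event, the collision bound and the Cauchy–Schwarz inequality give a distance of at most $2^{-n(H(U|E)-\epsilon-R-\lambda)/2}$. ∎

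### Code Construction

We use $B+L$ blocks. The whole experiment is imitated in blocks $1,\dots,B$, and only round 0 in the last $L$ blocks. Let $s(m)$ be the round of layer $m$. Set $\mathbf W_{jm}^b=0$ if $s(m)\ge1$ and $b\notin[1,B]$.

The following objects are generated independently and made public:

- the i.i.d. sequences $\mathbf Q^b$;
- hashes $G_m$ of rate $r_m$, and hashes $G_{\ell m},G'_{\ell m}$ of rate $f_{\ell m}$;
- uniform vectors $\omega_{jm}^b$ and $\omega_{j\ell m}^t$.

Each sender $j$ will enforce
$$G_m\mathbf W_{jm}^b=\omega_{jm}^b,\qquad G_{\ell m}\mathbf W_{j\ell}^t-G'_{\ell m}\mathbf W_{jm}^{t-s(m)}=\omega_{j\ell m}^t . \tag{4}$$

### Encoding and Decoding

Stage $t=1,\dots,B+L$ has four steps. Rounds that do not exist are skipped.

1. Round 0 of block $t$ is drawn, and the inputs are transmitted.
2. The recipients decode round 0 of block $t$.
3. For $s=1,\dots,L$, the recipients decode round $s$ of block $t-s$.
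4. For $s=1,\dots,L$, the senders draw round $s$ of block $t-s+1$.

The inputs are drawn memorylessly from their kernels. A sequence $\mathbf W_{jm}^b$ is drawn from its memoryless kernel, conditioned on those equations of (4) in which it is the latest sequence. These equations prescribe a hash of rate at most $r_m^{\rm out}$. Users substitute their decoded estimates for delivered variables, and act arbitrarily if a conditioning event has probability zero.

Summing (4) over the senders shows that each recipient knows $G_m\bar{\mathbf W}_m^b$. If $f_{\ell m}>0$, a recipient of layer $m$ is also a recipient of layer $\ell$, and the two layers have the same senders. Once it has decoded $\bar{\mathbf W}_\ell^{b+s(m)}$, it therefore also knows $G'_{\ell m}\bar{\mathbf W}_m^b$. It thus holds hashes of total rate $r_m^{\rm in}$, up to rounding, and applies Slepian–Wolf decoding to each round.

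At the end, Users $j$ and $l$ apply one more public hash to their versions of $\mathbf U_{jl}^{1:B}$ to obtain the key.

### Reliability Analysis

Consider an *ideal process* with the same schedule. In it, sequences are drawn from their kernels without conditioning, the vectors $\omega$ are defined by (4), and decoders are handed the true sums. Its blocks are independent, are i.i.d. according to the experiment, and are independent of the hashes.

In the code, each $\omega$ may be regarded as drawn at the step where it is first used. The distance between the two processes is at most the sum over steps of the distances between their transition kernels, each averaged under the ideal process.

- At a drawing step, the ideal $\omega$'s are a hash of the new sequence shifted by a function of the past, whereas in the code they are uniform. Given the $\omega$'s, the sequence has the same law in both processes. The distance is negligible by (1) and Lemma 1.
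- At a decoding step, the distance is the error probability in the ideal process. It is negligible by (2).
- At all other steps the kernels coincide.

The number of steps does not depend on $n$, so the two processes are at negligible distance. In the ideal process the keys agree, so they disagree with negligible probability in the code.

### Security Analysis

Work in the ideal process, and let $k$ be the eavesdropper. Give it $(\mathbf O_k,\mathbf W_{\mathcal M\setminus\mathcal H_k})$ for blocks $1,\dots,B$. Also give it all sequences of the last $L$ blocks and all hashes in (4). These last two items are independent of the first $B$ blocks.

The eavesdropper can now compute every $\omega$ whose equation involves no layer of $\mathcal H_k$. Each remaining equation produces one vector per sender. If there are two senders, User $k$ can compute its own vector when $k\in\{1,2\}$. It can compute the sum of the two vectors when $k=3$, because it is a recipient of the layers involved.

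Hence one further vector per equation determines all the $\omega$'s. These further vectors form a variable $F$ with at most $2^{n(B+L)\lambda(\mathcal H_k)}$ values. Apply Lemma 1 with length $nB$, conditionally on the independent items above. A key of
$$nB\,H(U_{jl}|O_k,W_{\mathcal M\setminus\mathcal H_k})-n(B+L)\lambda(\mathcal H_k)-n\epsilon$$
bits, if this number is positive, is at negligible distance from being uniform and independent of the eavesdropper's view and of all public objects. By the reliability analysis, the same holds in the code.

Fix a value of the public objects for which the sum of the three error probabilities and the three distances is negligible. The user who computes $K_{jl}$ makes it exactly uniform by a maximal coupling, which changes it with negligible probability.

A uniform key at distance $\delta$ from independence leaks at most $\delta\log|\mathcal K_{jl}|+h(\delta)$, where $\mathcal K_{jl}$ is its alphabet. This tends to zero. Dividing the key length by $n(B+L)$ and letting $B\to\infty$ proves (3). Time sharing gives the convex hull. ∎

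## Appendix B. Proof of Theorem 2

Take a sequence of codes for an achievable triple. The joint law is the product of a factor depending on $(V_1,A_1^n)$, a factor depending on $(V_2,A_2^n)$, and the $n$ channel transitions. This has two consequences.

- **(M1)** Given $(\Gamma_1,\Gamma_2)$, the $Y_{3,i}$ are independent, with laws $P(y_3|A_{1,i},A_{2,i})$.
- **(M2)** Given $A_j^n$, the variable $V_j$ is independent of the variables of the other two users.

*Bound on $R_{12}$.* Let $E$ be $Y_3$ or $C$, and put $\Phi_i=I(\Gamma_1^i;\Gamma_2^i|E^i)$. Then $\Phi_0=0$. Secrecy and Fano's inequality give $nR_{12}\le\Phi_n+o(n)$. Expanding $\Phi_i$ into entropies gives
$$\Phi_i-\Phi_{i-1}=\sum_{j=1}^2H(Y_{j,i},E_i|\Gamma_j^{i-1},E^{i-1})-H(Y_{1,i},Y_{2,i},E_i|X_{1,i},X_{2,i})-H(E_i|E^{i-1}). \tag{5}$$
Replacing $\Gamma_j^{i-1}$ by its function $X_{j,i}$ can only increase the right side. The result is $\Psi(E_i,E^{i-1})$, since
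$$\Psi(E,U)=H(Y_1,E|X_1,U)+H(Y_2,E|X_2,U)-H(Y_1,Y_2,E|X_1,X_2)-H(E|U). \tag{6}$$

*Bounds on $R_{13}$.* Secrecy, Fano's inequality, (M1) and (M2) give
$$nR_{13}-o(n)\le I(A_1^n;Y_3^n|A_2^n)\le\sum_i\big[H(Y_{3,i}|A_{2,i})-H(Y_{3,i}|A_{1,i},A_{2,i})\big].$$
Since $C^n$ is a function of $A_2^n$ and also of $\Gamma_1$, we likewise have
$$\begin{aligned}
nR_{13}-o(n)&\le I(\Gamma_1;Y_3^n|C^n)\\
&=H(Y_3^n|C^n)+H(Y_1^n|V_1)-H(Y_1^n,Y_3^n|V_1)\\
&\le\sum_i\big[H(Y_{3,i}|C_i)+H(Y_{1,i}|X_{1,i})-H(Y_{1,i},Y_{3,i}|X_{1,i},X_{2,i})\big].
\end{aligned} \tag{7}$$
The summand is $I(A_1;Y_3|C)+I(X_2;Y_1,Y_3|X_1)$ at time $i$. The bounds on $R_{23}$ are symmetric.

*Sum bound.* By (M2),
$$H(K_{13},K_{23}|C^n)\ge H(K_{23}|A_1^n)+H(K_{13}|A_2^n).$$
Both keys are functions of $(\Gamma_1,\Gamma_2)$ and are decoded from $Y_3^n$. Hence, by (M1),
$$n(R_{13}+R_{23})-o(n)\le\sum_i\big[H(Y_{3,i}|C_i)-H(Y_{3,i}|A_{1,i},A_{2,i})\big].$$

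Finally, let the time index $i$ be uniform, and put $U=(i,Y_3^{i-1})$ and $U'=(i,C^{i-1})$. In the bounds on $R_{13}$, $R_{23}$ and their sum, dropping the conditioning on $i$ increases the positive terms and leaves the negative terms unchanged. ∎

## Appendix C. Proof of the Converse and of Part (b) in Theorem 3

Let $\beta_3(y_3|y_2)$ and $\beta_1(y_1|y_3)$ be the binary symmetric channels with parameters $p_3$ and $p_1$. Put
$$\eta=H(Y_3|Y_1,Y_2)=h_1+h_3-h(p_1*p_3),$$
so that $R^*=h_1-\eta$. The law in (M1) is proportional to $\beta_3(y_3|Y_{2,i})\beta_1(Y_{1,i}|y_3)$, and its average entropy is $\eta$.

**Lemma 2.** *For laws of the form $\mu(y_1,y_2,y_3)=\phi(y_1,y_2)\beta_3(y_3|y_2)\beta_1(y_1|y_3)$, define*
$$\Delta(\mu)=I_\mu(Y_2;Y_3|Y_1)+\mathbb E_\mu[-\log\beta_1(Y_1|Y_3)]-H_\mu(Y_1|Y_3).$$
*For every $\epsilon>0$ there is a constant $\Lambda$ such that $H_\mu(Y_2)\le\epsilon+\Lambda\Delta(\mu)$ for all such $\mu$.*

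*Proof.* The last two terms form a conditional divergence, so $\Delta\ge0$. By continuity and compactness, it suffices to show that $\Delta(\mu)=0$ implies $H_\mu(Y_2)=0$.

If the divergence vanishes, then $\sum_{y_2}\phi(y_1,y_2)\beta_3(y_3|y_2)=\mu(y_3)$ for both values of $y_1$. Since $\beta_3$ is invertible, $\phi$ does not depend on $y_1$. If $\phi$ were positive at both values of $y_2$, the matrix $\mu(y_1,\cdot,\cdot)$ would have rank two. Then $I_\mu(Y_2;Y_3|Y_1)$ would be positive. ∎

### Converse

Consider codes with $R_{23}=R^*$, and write $K=K_{23}$. Then $H(K|Y_3^n)=o(n)$ and, by (M2), $H(K|\Gamma_1)\ge nR^*-o(n)$. The proof shows that User 3 must be able to recover almost all of $Y_2^n$, which limits $R_{12}$.

*Step 1: the noise $Z_1^n$ stays almost unknown to User 3.* By (M1),
$$H(Y_3^n|\Gamma_1)=I(K;Y_3^n|\Gamma_1)+H(Y_3^n|\Gamma_1,K)\ge nh_1-o(n). \tag{8}$$
Let $\Theta_i=(Y_1^{i-1},Y_3^{i-1})$. Concavity of $h$ gives $h(a*p_1)-h(a)\ge2p_1(1-h(a))$. Therefore
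$$H(Y_{3,i}|Y_{1,i},\Theta_i)=h_1+H(Y_{3,i}|\Theta_i)-H(Y_{1,i}|\Theta_i)\le h_1-2p_1\big(1-H(Y_{3,i}|\Theta_i)\big).$$
The sum of the left sides is at least $H(Y_3^n|\Gamma_1)$, so $\sum_iH(Y_{3,i}|\Theta_i)=n-o(n)$. Hence
$$H(Y_1^n|Y_3^n)=\sum_iH(Y_{3,i}|\Theta_i)+nh_1-H(Y_3^n)\ge nh_1-o(n). \tag{9}$$

*Step 2: hybrid observations.* Let $\mathcal I\subseteq\{1,\dots,n\}$ have size $m$, and put $\Xi=(Y_{1,\mathcal I},Y_{3,\mathcal I^c})$. By (M1), $I(K;Y_{3,\mathcal I^c}|Y_1^n)\le(n-m)(h_1-\eta)$. Thus
$$H(K|\Xi)\ge H(K|Y_1^n)-(n-m)R^*\ge mR^*-o(n).$$
Since $H(K|Y_3^n)=o(n)$, we obtain, uniformly in $\mathcal I$,
$$H(Y_{3,\mathcal I}|K,\Xi)=H(Y_{3,\mathcal I}|\Xi)-I(K;Y_{3,\mathcal I}|\Xi)\le m\eta+o(n). \tag{10}$$

*Step 3: User 3 almost knows $Y_2^n$.* Fix $\gamma\in(0,\frac12)$ and let $m=\lceil\gamma n\rceil$. Let $\pi$ be an independent uniform permutation of the time indices. Put $i=\pi(m)$, $\mathcal I'=\{\pi(1),\dots,\pi(m-1)\}$, and
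$$U=\big(\pi,\ K,\ Y_{1,\mathcal I'},\ (Y_{3,t})_{t\ne i}\big).$$
By (M1), the law $\mu_U$ of $(Y_{1,i},Y_{2,i},Y_{3,i})$ given $U$ has the form required in Lemma 2.

Given the set $\mathcal I=\mathcal I'\cup\{i\}$, the index $i$ is uniform on it. The chain rule and (10) therefore give $H(Y_{3,i}|Y_{1,i},U)\le\eta+o(1)$. That is,
$$I(Y_{2,i};Y_{3,i}|Y_{1,i},U)=o(1).$$

Next, let $e_t=H(Y_{1,\pi(t)}|Y_{1,\pi(1)},\dots,Y_{1,\pi(t-1)},K,Y_3^n,\pi)$. These numbers are nonincreasing in $t$ and at most $h_1$. By (9), their sum is at least $nh_1-o(n)$. Hence
$$H(Y_{1,i}|Y_{3,i},U)=e_m=h_1-o(1).$$

Since $\mathbb E[-\log\beta_1(Y_{1,i}|Y_{3,i})]=h_1$, these two estimates give $\mathbb E\Delta(\mu_U)=o(1)$. Lemma 2 then gives $H(Y_{2,i}|U)=o(1)$. Revealing $K$, $Y_{1,\mathcal I'}$ and $Y_{2,\mathcal I'}$, and treating the other coordinates one at a time, we get
$$H(Y_2^n|Y_3^n)\le H(K|Y_3^n)+2m+nH(Y_{2,i}|U)=2\gamma n+o(n).$$
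As $\gamma$ is arbitrary, $H(Y_2^n|Y_3^n)=o(n)$.

*Step 4: the bound on $R_{12}$.* Use (5) with $E=Y_3$. The term $j=1$ is at most $h_1+H(Y_{3,i}|Y_3^{i-1})$. The terms $j=2$ sum to at most $H(Y_2^n,Y_3^n)\le n+o(n)$. The entropy conditioned on both inputs equals $h_1+h_2+h_3$. Hence $R_{12}\le1-h_2-h_3$.

*Step 5: $R_{13}=0$.* The key $K_{13}$ is a function of $\Gamma_1$, and $H(K_{13}|Y_3^n)=o(n)$. By (8) and (9), both $H(Y_3^n|Y_1^n,K_{13})$ and $H(Y_1^n|Y_3^n,K_{13})$ are at least $nh_1-o(n)$. With $i$ uniform and $U=(i,K_{13},\Theta_i)$, both $H(Y_{3,i}|Y_{1,i},U)$ and $H(Y_{1,i}|Y_{3,i},U)$ are then at least $h_1-o(1)$.

So, given $U$, the two conditional laws of the pair $(Y_{1,i},Y_{3,i})$ have average divergence $o(1)$ from the symmetric channel $\beta_1$. If both divergences vanish for a law $\mu$, then $\mu_{Y_1}(y_1)=\mu_{Y_3}(y_3)$ for all $y_1,y_3$, so the marginals are uniform. Compactness, as in Lemma 2, gives $H(Y_{3,i}|U)=1-o(1)$. Thus $H(Y_3^n|K_{13})\ge n-o(n)$, and $H(K_{13})=I(K_{13};Y_3^n)+o(n)=o(n)$. ∎

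### Proof of Part (b)

Fix a distribution allowed in [1, Theorem 3] and a triple in its region. Put
$$J=I(S_{23};Y_3|X_1),\qquad J'=I(S_{23};Y_1|X_1),\qquad \delta=2\,\mathbb E\min_x\Pr\{X_1=x|S_{13}\}.$$
A channel that outputs a fresh fair bit with probability $\kappa$ multiplies mutual information by at most $1-\kappa$. Therefore $I(S_{23};Y_3|S_{13})\le(1-\delta)J$ and $J'\le(1-2p_1)J$. It follows that
$$\mathbf r_{23,p}\le[(1-\delta)J-J']^+\le J-J'-\min(\delta,2p_1)J .$$
We also have $J-J'=I(S_{23};Y_3|A_1)$ and
$$\mathbf r_{23,s}\le I(T_{23};Y_3|A_1,S_{23})\le I(Y_2;Y_3|A_1,S_{23}).$$
Since $I(S_{23},Y_2;Y_3|A_1)\le h_1-\eta=R^*$, we obtain
$$R_{23}\le R^*-\min(\delta,2p_1)J . \tag{11}$$

Every entry of $P(y_3|y_1,y_2)$ is at least $p_1p_3$, so this kernel contracts with $\kappa=2p_1p_3$. Using the fourth constraint of [1, Theorem 3] and the chain $T_{23}-(A_2,S_{23})-(\text{all other variables})$,
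$$\begin{aligned}
J&\ge I(T_{23};A_2|Y_3,S_{13},S_{23},T_{13})\ge I(T_{23};Y_2|Y_3,A_1,S_{23})\\
&=I(T_{23};Y_2|A_1,S_{23})-I(T_{23};Y_3|A_1,S_{23})\ge\kappa\,\mathbf r_{23,s}.
\end{aligned}$$
Thus $R_{23}\le(1+1/\kappa)J$. Together with (11), this shows that $\delta\to0$ uniformly as $R_{23}\to R^*$.

Each of $\mathbf r_{12,p},\mathbf r_{21,p},\mathbf r_{12,s},\mathbf r_{21,s}$ is at most a mutual information between variables of User 1 and variables of User 2, conditioned on $(Y_3,S_{13})$ and possibly on $(S_{12},S_{21})$. Given $(X_1,Y_3)$, the variables of the two users are independent. Each of the four rates is therefore at most $H(X_1|S_{13})\le h(\delta/2)$, and $R_{12}\le4h(\delta/2)$.

So $R_{12}\le4$ and $R_{23}\le R^*$ always hold, and $R_{12}\to0$ uniformly as $R_{23}\to R^*$. The closed convex hull therefore has $R_{12}=0$ at $R_{23}=R^*$. ∎

## Appendix D. Proof of Theorem 4

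We use the classical decomposition of three subspaces (see, e.g., [18]).

**Lemma 3.** *For each state, $\mathcal A_1+\mathcal A_2+\mathcal A_3$ has a basis made of:*

- *a basis of $\mathcal C$;*
- *for each pair, forms that complete this basis to one of $\mathcal A_j\cap\mathcal A_l$;*
- *forms $a_i\in\mathcal A_1$ and $b_i\in\mathcal A_2$ with $a_i+b_i\in\mathcal A_3$;*
- *for each $k$, a basis of an arbitrarily chosen complement $\mathcal P_k$ of $\mathcal A_k\cap(\mathcal A_j+\mathcal A_l)$ in $\mathcal A_k$.*

*Each $\mathcal A_k$ is spanned by $\mathcal C$, its two sets of pair forms, its shares ($a_i$, $b_i$ or $a_i+b_i$), and $\mathcal P_k$.*

*Proof.* Complete a basis of $(\mathcal A_1\cap\mathcal A_3)+(\mathcal A_2\cap\mathcal A_3)$ to one of $\mathcal A_3\cap(\mathcal A_1+\mathcal A_2)$, and write the added forms as $a_i+b_i$.

Let $x\in\mathcal A_1$ equal $y+z$ with $y\in\mathcal A_2$ and $z\in\mathcal A_3$. Expand $z$ in this basis. This shows that $x$, minus a combination of the $a_i$ and a form in $\mathcal A_1\cap\mathcal A_3$, lies in $\mathcal A_1\cap\mathcal A_2$. So $\mathcal A_1$ is spanned as claimed, and $\mathcal A_2$ is symmetric.

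In a vanishing linear combination, each $\mathcal P_k$-part lies in $\mathcal A_j+\mathcal A_l$ and is thus zero. Let $\sum\alpha_ia_i+z_{13}$ be the part formed by the $a_i$ and the pair forms of Users 1 and 3. It lies in $\mathcal A_2$, so $\sum\alpha_i(a_i+b_i)+z_{13}\in\mathcal A_2\cap\mathcal A_3$. This forces $\alpha=0$ and $z_{13}=0$. The $b_i$ and the pair forms of Users 2 and 3 are treated symmetrically. The remaining forms are a basis of $\mathcal A_1\cap\mathcal A_2$. ∎

The expected number of pair forms is $d_{jl}$, and the expected number of triples is $d_\oplus$.

### Achievability

We maintain the following invariant, conditionally on the states so far. There are independent uniform symbols, grouped into common symbols, pair symbols, private symbols and share triples. Each user's entire view is an invertible linear function of the common symbols, its pair symbols, its private symbols and its shares. By Lemma 3, a channel use with fresh uniform inputs preserves the invariant.

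When User 1 is *forwarding*, it takes $\nu_1$ triples $(\mathbf a,\mathbf b,\mathbf a+\mathbf b)$ from the stock and sends $X_1=\mathbf a$. When User 2 is forwarding, it takes $\nu_2$ other triples $(\mathbf a',\mathbf b',\mathbf a'+\mathbf b')$ and sends $X_2=\mathbf b'$. In all cases the inputs, the noise and the unsent shares $\mathbf b,\mathbf a'$ are jointly uniform. They are also independent of the other symbols.

Suppose User 1 has forwarded. Once the state is known, all users apply the same invertible matrix to their shares of these $\nu_1$ triples. It is chosen so that the first coordinates of $\mathbf a$ form a basis of $\mathcal X_1\cap(\mathcal A_2+\mathcal A_3)$.

- For each of these first coordinates, write $a=u_3-u_2$ with $u_k\in\mathcal A_k$. Users 2 and 3 both compute
$$b-u_2=(a+b)-u_3$$
and keep it in place of their shares. This is a triangular change of variables. It yields a new pair symbol for Users 2 and 3 that is independent of $(X_1,X_2,N)$ and of the other symbols.
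- The remaining coordinates span a space that meets $\mathcal A_2+\mathcal A_3$ trivially. They can be included in the basis of $\mathcal P_1$ in Lemma 3. Their triples return to the stock intact.

Forwarding by User 2 is handled symmetrically, using $\mathcal P_2$. Lemma 3 is then applied to the channel use itself, and the invariant is restored. Thus every use yields its usual pair symbols and triples. In addition, forwarding by User $j$ converts on average $c_j$ triples into pair symbols for the other two users.

If $d_\oplus=0$, nobody forwards. Otherwise, choose $\theta_1,\theta_2\in[0,1)$ with $\theta_1c_1+\theta_2c_2<d_\oplus$, and let User $j$ forward during the last $\lfloor\theta_jn\rfloor$ uses. After $xn$ uses, the stock is a sum of independent bounded terms with mean $n\psi(x)+O(1)$, where
$$\psi(x)=d_\oplus x-\sum_jc_j[x-1+\theta_j]^+ .$$
The function $\psi$ is concave, with $\psi(0)=0$ and $\psi(1)>0$. So $\psi(x)\ge x\psi(1)$, which is bounded away from zero once forwarding starts.

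By Hoeffding's inequality and a union bound, with probability tending to one the stock never runs short and the numbers of pair symbols exceed
$$n(d_{12}-\epsilon),\qquad n(d_{13}+\theta_2c_2-\epsilon),\qquad n(d_{23}+\theta_1c_1-\epsilon).$$
The keys consist of this many pair symbols. Failure is determined by the states, which all users know. On failure, each $K_{jl}$ is set to a fresh private uniform value. The keys are therefore exactly uniform and leak nothing. Varying $\theta_1,\theta_2$ and taking the closure gives the region.

### Converse

Apply Theorem 2 with $C$ consisting of $\Sigma$ and the values of the forms in $\mathcal C$.

Given the state, the entropy of a set of linear forms conditioned on another set is at most the corresponding difference of dimensions. Equality holds for independent uniform inputs. It also holds for every input law when the conditioning includes both inputs.

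In Appendix B, each bound involving $R_{13}$ or $R_{23}$ is written as a sum of conditional entropies minus an entropy conditioned on both inputs. Each is therefore largest for independent uniform inputs. For those inputs, Lemma 3 gives
$$\begin{gathered}
I(A_1;Y_3|A_2)=d_{13}+d_\oplus,\qquad I(A_1;Y_3|C)+I(X_2;Y_1,Y_3|X_1)=d_{13}+c_2,\\
I(A_1,A_2;Y_3|C)=d_{13}+d_{23}+d_\oplus ,
\end{gathered}$$
and the symmetric values for $R_{23}$.

For $R_{12}$, fix the value of $U'$ and the state. The entropy of the state cancels in (6). Let $C_1$ be the values of the forms in $\mathcal C\cap\mathcal X_1$. Then
$$H(C)=H(C_1)+H(C|C_1)\ge H(C_1|X_2)+H(C|X_1),$$
with equality for independent uniform inputs. Since $C$ and $C_1$ are functions of $A_1$ and of $A_2$, expression (6) is at most
$$H(Y_1|X_1,C)+H(Y_2|X_2,C_1)-H(Y_1,Y_2|X_1,X_2).$$
This is again largest for independent uniform inputs, where the preceding inequality is tight. Hence $\Psi(C,U')$ is at most the value of $I(A_1;A_2|C)$ for those inputs, which is $d_{12}$. ∎
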